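# The Decision Boundary of a Language Model: A Universal Limit and the Number of Decision Regions

Claude

*Autonomous unpublished manuscript*

## Abstract

The decision boundary of a language model is the set of prompts at which two responses tie for the highest probability. There are $V^N$ responses of length $N$, and this count has been taken as the obstacle to describing the boundary. We determine its shape and size on a $d$-dimensional family of prompts. For a random language model, whose next-token maps are smooth in the prompt and i.i.d. across prefixes, the boundary magnified by $\sqrt N$ converges to the Gaussian–Voronoi tessellation. The limit depends on neither the vocabulary nor the law of the logits. The number of decision regions is asymptotic to $c_dN^{d/2}$ times a Fisher–Rao volume, where $c_1=1/\sqrt\pi$ and $c_2=1/(2\sqrt3)$. We also treat every language model with Lipschitz logits. After a small random logit bias is added, $O(N^{2d})$ responses in expectation determine its entire decision potential surface exactly, and the exponent $2d$ is optimal.

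## 1 Introduction

A language model can be read as a classifier whose classes are complete responses. Liang et al. (2025) define its decision boundary in this way and identify it with the zero set of the *decision potential surface* (DPS), the squared log-likelihood gap between the two best responses. They estimate the number of decision regions by the number of responses, about $10^{169{,}790}$ for one current model, and propose to approximate the DPS by sampling at individual prompts.

The boundary itself remains undescribed. The number of responses says little about how many of them ever win on a given family of prompts. The regions are called Voronoi cells by analogy with a linear classifier, but sequence log-likelihoods are nonlinear in the prompt, and regions need not even be connected. We therefore ask: **how many decision regions does a family of prompts meet, and what do they look like?**

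We consider continuous families of fixed dimension $d$, such as interpolations between prompt embeddings, steering directions, or a range of temperatures. The contributions are the following.

- **Shape.** For random language models, the boundary has a universal local limit, which is a weighted Voronoi diagram. The DPS consists of plateaus separated by quadratic valleys (Theorem 4.1).
- **Number.** For the same models, we find the asymptotic number of regions, including the constant (Theorem 4.2).
- **Arbitrary models.** With no independence assumption, a small perturbation reduces the expected number of regions from a possibly exponential value to $O(N^{2d})$. This is sharp up to logarithms, and it gives an exact construction of the perturbed model's DPS (Theorem 4.3).

## 2 Related Work

Decision boundaries of language models have been probed on classification tasks (Zhao et al., 2024) and estimated pointwise by $K$-DPS (Liang et al., 2025). Meyer et al. (2026) bound the number of outputs accessible to a transformer by volume arguments. Elizalde and Woods (2007) prove polynomial bounds for graphical models, using scores that are linear in the log-parameters. Hanin and Rolnick (2019) show that random ReLU networks have far fewer linear regions than worst-case networks. We know of no earlier limit theorem for sequence-level decision regions.

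At one prompt, our random model is a branching random walk, the tree polymer of Derrida and Spohn (1988). Its minimum, extremal process and extremal paths are understood (Aïdékon, 2013; Madaule, 2017; Chen, 2015; Chen et al., 2019). Our proofs use the spine and barrier methods of these papers and the rotation argument of Addario-Berry and Reed (2009). The new task is to follow the minimizer through a continuum of dependent walks and count every change. Such changes have been studied as level crossings in a random energy model (Krzakala and Martin, 2002) and as disorder chaos (Chatterjee, 2008; Ganguly and Hammond, 2020). The limiting tessellation is known from Gaussian polytopes and stochastic geometry (Calka and Yukich, 2015; Gusakova et al., 2022).

Theorem 4.3 is a smoothed analysis in the sense of Spielman and Teng (2004). Polynomial bounds for perturbed *linear* objectives are due to Röglin and Teng (2009) and Moitra and O'Donnell (2011). A logit bias acts nonlinearly, because each prefix has its own normalizer. To handle this we combine the injection idea in Ta-Shma's (2015) proof of the isolation lemma with Minty's (1962) parametrization of monotone maps.

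## 3 Decision Boundary of Language Models

### 3.1 Decision Regions and Decision Potential

Let $\mathcal V$ be a vocabulary of size $V\ge2$, and let $\mathcal D=[0,1]^d$ parametrize the prompts. A language model gives a next-token distribution $p_u(\cdot|x)$ for every prefix $u$ and every $x\in\mathcal D$. Their product along a response $y\in\mathcal V^N$ is $P(y|x)$.

**Definition 3.1 (Regions, Boundary and Potential).** The *decision region* $\mathcal R_y$ is the set of $x$ at which $y$ maximizes $P(\cdot|x)$. Let $R_N$ be the number of nonempty regions. The *decision boundary* $\mathcal B_N$ is the set of points that lie in at least two regions. The *decision potential* $\Phi_N(x)$ is the squared difference between the two largest values of $\log P(\cdot|x)$, counted with multiplicity.

### 3.2 Random Language Models

**Definition 3.2 (Random Language Model).** The maps $x\mapsto p_u(\cdot|x)$ are i.i.d. copies of a random map $p$ with the following properties.

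- **(A1)** Each $\log p(v|\cdot)$ is $C^3$ on a fixed neighborhood of $\mathcal D$. It and its first three derivatives are bounded by a deterministic constant.
- **(A2)** For each $x$, each $p(v|x)$ has a density, and these $V$ probabilities are almost surely distinct.

Put $\psi(\theta,x)=\log\mathbb E\sum_vp(v|x)^\theta$. The function $\psi-\theta\,\partial_\theta\psi$ decreases strictly from $\log V$ at $\theta=0$. It tends to $-\infty$, because the log-probabilities are bounded and have no atoms. Let $\theta(x)>0$ be its zero, which is $C^3$ in $x$, and set

$$X_v(x)=-\theta(x)\log p(v|x)+\psi(\theta(x),x).$$

Then

$$\mathbb E\sum_ve^{-X_v(x)}=1,\qquad \mathbb E\sum_vX_v(x)e^{-X_v(x)}=0.\tag{1}$$

Hence $Q_x(dp,v)=e^{-X_v(x)}\mathbb P(dp)$ is a probability law on pairs consisting of a map and a token. The Fisher information of the family $(Q_x)$ is

$$I(x)=\mathbb E\sum_ve^{-X_v(x)}\nabla X_v(x)\nabla X_v(x)^{\top}.$$

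We call the model *nondegenerate* if it also satisfies:

- **(A3)** $I(x)$ is positive definite for all $x$, and $Q_x\ne Q_{x'}$ whenever $x\ne x'$.

For example, take logits $o_v+a_v+w_v\cdot x$, where the offsets $o_v$ are arbitrary and all coordinates of the $a_v,w_v$ are independent and uniform on $[-1,1]$. Here (A3) holds because $X_v-X_{v'}$, as a function of these coordinates, determines $\theta(x)(1,x)$, which is an injective immersion of $\mathcal D$.

### 3.3 The Gaussian–Voronoi Tessellation

Let $\gamma$ be the standard Gaussian law on $\mathbb R^d$. Let $\Pi$ be a Poisson process on $\mathbb R\times\mathbb R^d$ with intensity $e^h\,dh\,\gamma(dg)$. Each of its points defines a paraboloid

$$q_{h,g}(s)=h+g\cdot s+\tfrac12|s|^2=\tfrac12|s+g|^2+\big(h-\tfrac12|g|^2\big).$$

**Definition 3.3 (Gaussian–Voronoi Tessellation).** A *cell* is a nonempty set on which one paraboloid is lowest. Let $\Delta(s)$ be the gap between the two lowest paraboloids at $s$. The union of the cell walls is $\mathcal W=\{\Delta=0\}$.

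This is the power diagram with sites $z=-g$ and weights $w=h-|g|^2/2$. In these coordinates the intensity is proportional to $e^w\,dw\,dz$, so the diagram is stationary and isotropic. It is almost surely a locally finite, normal tessellation by bounded convex polytopes (Gusakova et al., 2022, Section 3.3). If $\mathcal C_0$ is the cell of the origin and $|\cdot|$ denotes volume, the mean number of cells per unit volume is $c_d=\mathbb E\,|\mathcal C_0|^{-1}$.

## 4 Shape and Number of Decision Regions

### 4.1 Random Language Models

For an interior point $x$ of $\mathcal D$, write $x_s=x+(NI(x))^{-1/2}s$.

**Theorem 4.1 (Universal Limit of the Decision Boundary).** *Consider a nondegenerate random language model, and let $N\to\infty$.*

*(i) The set $\{s:x_s\in\mathcal B_N\}$ converges in law to $\mathcal W$ in the Fell topology on closed sets. At two distinct interior points, the convergence is joint and the limits are independent.*

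*(ii) There is a coupling with the following property. For each $r$, the cells $\mathcal C$ meeting $\{|s|\le r\}$ have random heights $\kappa_N(\mathcal C)>0$, with $\kappa_N$ bounded and $1/\kappa_N$ tight, such that*

$$\sup_{|s|\le r}\Big|\theta(x)^2\Phi_N(x_s)-\min\{\Delta(s),\kappa_N(\mathcal C_s)\}^2\Big|\longrightarrow0$$

*in probability. Here $\mathcal C_s$ is a cell containing $s$.*

**Theorem 4.2 (Number of Decision Regions).** *For a nondegenerate random language model,*

$$\frac{R_N}{N^{d/2}}\longrightarrow c_d\int_{\mathcal D}\sqrt{\det I(x)}\,dx\qquad\text{in }L^1.$$

*The constant $c_d$ is finite, with $c_1=1/\sqrt\pi$ and $c_2=1/(2\sqrt3)$.*

The competitive responses at a prompt fall into clusters, whose members differ only near the end. Each cluster has one leader, and the leaders' scores become the paraboloids of Definition 3.3.

The local limit alone does not give the count, since rare prompts could carry very many tiny regions. Lemma A.4 excludes this uniformly over prompts. It uses the fact that a winner must beat the best continuation branching off each of its own prefixes.

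The proofs are in Appendices A.1–A.4.

### 4.2 Arbitrary Language Models

Now take any model whose logits are $L$-Lipschitz in $x$ for the sup norm, with $L>0$. At position $t$, add $b_{t,v}$ to the logit of token $v$. The $b_{t,v}$ are independent Laplace variables of scale $\sigma\in(0,1]$. They are drawn once and shared by all prompts and prefixes.

Divide $\mathcal D$ into $G=\lceil500LN^2/\sigma\rceil^d$ equal cubes. At the center of each cube, list the responses whose perturbed log-likelihood is at least the second largest value minus $\sigma/(50N)$. Let $\mathcal Y$ be the union of these lists.

**Theorem 4.3 (Exact DPS from Polynomially Many Responses).**

*(i) At every $x\in\mathcal D$, the set $\mathcal Y$ contains all best and second-best responses of the perturbed model. Hence $\mathcal Y$ determines its boundary and its DPS exactly. Moreover,*

$$\mathbb ER_N\le\mathbb E|\mathcal Y|\le4\lceil500LN^2/\sigma\rceil^d.$$

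*(ii) Fix $d$ and $\sigma\le1/10$. For all large even $N$, there is a model with $V=2$ and $L=1$ that has at least $2^{N/2}$ regions before perturbation and satisfies $\mathbb ER_N\ge c(N/\log N)^{2d}$ afterwards, where $c=c(d,\sigma)>0$.*

The upper bound does not depend on the vocabulary size. It reduces construction of the whole surface to exact $k$-best decoding at polynomially many prompts, with bounded expected $k$. It makes no claim about the cost of exact decoding at one prompt. The proof is in Appendix A.5.

## 5 Implications

**Robustness and resolution.** By Theorem 4.1, the distance from a fixed interior prompt to the boundary has order $N^{-1/2}$. Measured in the metric $I(x)$ and multiplied by $\sqrt N$, it converges in law to $\operatorname{dist}(0,\mathcal W)$. This is also the scale that a plot of the DPS must resolve.

**Temperature.** Liang et al. state, in their proposition on monotonicity under temperature, that temperature preserves the ranking of responses. Their argument omits the dependence of the softmax normalizers on the prefix. That dependence is known to separate tokenwise from sequence-level tempering (Shih et al., 2023). Theorem 4.2 measures its effect.

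**Corollary 5.1 (Temperature Changes the Best Response).** *Let $p_u(\cdot|\beta)=\operatorname{softmax}(\beta a_u)$, with the $a_u$ independent and uniform on $[-1,1]^V$. For $0<\beta_0<\beta_1$, the number of responses that are most likely for some $\beta\in[\beta_0,\beta_1]$, divided by $\sqrt N$, converges in $L^1$ to*

$$\frac1{\sqrt\pi}\int_{\beta_0}^{\beta_1}\sqrt{I(\beta)}\,d\beta>0.$$

The proof is in Appendix A.6.

## 6 Conclusion

On a $d$-dimensional family of prompts, a random language model has order $N^{d/2}$ decision regions, with a universal local geometry. Every Lipschitz model has $O(N^{2d})$ regions in expectation after a small perturbation. Independence across prefixes is an idealization, and we do not claim that trained transformers obey Theorems 4.1 and 4.2. Theorem 4.3 applies to them whenever their logits are Lipschitz on the chosen family.

## References

- Addario-Berry, L., and Reed, B. 2009. Minima in branching random walks. *Ann. Probab.* 37.
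- Aïdékon, E. 2013. Convergence in law of the minimum of a branching random walk. *Ann. Probab.* 41.
- Calka, P., and Yukich, J. E. 2015. Variance asymptotics and scaling limits for Gaussian polytopes. *Probab. Theory Relat. Fields* 163.
- Chatterjee, S. 2008. Chaos, concentration, and multiple valleys. arXiv:0810.4221.
- Chen, X. 2015. Scaling limit of the path leading to the leftmost particle in a branching random walk. *Theory Probab. Appl.* 59.
- Chen, X., Madaule, T., and Mallein, B. 2019. On the trajectory of an individual chosen according to supercritical Gibbs measure in the branching random walk. *Stochastic Process. Appl.* 129.
- Derrida, B., and Spohn, H. 1988. Polymers on disordered trees, spin glasses, and traveling waves. *J. Stat. Phys.* 51.
- Elizalde, S., and Woods, K. 2007. Bounds on the number of inference functions of a graphical model. *Statist. Sinica* 17.
- Ganguly, S., and Hammond, A. 2020. Stability and chaos in dynamical last passage percolation. arXiv:2010.05837.
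- Gusakova, A., Kabluchko, Z., and Thäle, C. 2022. The β-Delaunay tessellation II: The Gaussian limit tessellation. *Electron. J. Probab.* 27.
- Hanin, B., and Rolnick, D. 2019. Complexity of linear regions in deep networks. *ICML*.
- Krzakala, F., and Martin, O. C. 2002. Chaotic temperature dependence in a model of spin glasses. arXiv:cond-mat/0203449.
- Liang, Z., et al. 2025. Decision Potential Surface: A theoretical and practical approximation of large language model decision boundary. arXiv:2510.03271.
- Madaule, T. 2017. Convergence in law for the branching random walk seen from its tip. *J. Theoret. Probab.* 30.
- Meyer, M., Michelessa, M., Chaux, C., and Tan, V. Y. F. 2026. How many different outputs can a transformer generate? arXiv:2605.22223.
- Minty, G. J. 1962. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29.
- Moitra, A., and O'Donnell, R. 2011. Pareto optimal solutions for smoothed analysts. *STOC*.
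- Prokhorov, Yu. V. 1952. A local theorem for densities. *Dokl. Akad. Nauk SSSR* 83.
- Röglin, H., and Teng, S.-H. 2009. Smoothed analysis of multiobjective optimization. *FOCS*.
- Shih, A., Sadigh, D., and Ermon, S. 2023. Long horizon temperature scaling. *ICML*.
- Spielman, D. A., and Teng, S.-H. 2004. Smoothed analysis of algorithms. *J. ACM* 51.
- Ta-Shma, N. 2015. A simple proof of the isolation lemma. *ECCC*.
- Zhao, S., Nguyen, T., and Grover, A. 2024. Probing the decision boundaries of in-context learning in large language models. *NeurIPS*.

## Appendix A: Proofs

### A.1 Preliminaries

Define the *energy* of a prefix $u$ by

$$H_u(x)=-\theta(x)\log P(u|x)+|u|\,\psi(\theta(x),x).$$

It is a sum of $|u|$ steps of the form $X_v(x)$. The best responses are those of least energy. In A.1–A.4, $y_k$ denotes the prefix of $y$ of length $k$. "With high probability" means with probability tending to one as $N\to\infty$.

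Fix $x$. Under $\widehat{\mathbb P}$, mark one response. The maps and tokens along it are i.i.d. with law $Q_x$, and the subtrees branching off it are independent with their original law. Let $S_k$ and $D_k$ be the energy and the energy gradient at $x$ of its first $k$ tokens. Changing measure at each step gives the many-to-one formula

$$\mathbb E\sum_{y\in\mathcal V^N}F(y)=\widehat{\mathbb E}\big[e^{S_N}F\big].\tag{2}$$

Here $F$ may depend on the whole tree, and on the right it is evaluated at the marked response.

Let $X$ be one marked step. Equation (1) and its derivatives in $x$ give

$$\widehat{\mathbb E}X=0,\quad\widehat{\mathbb E}\nabla X=0,\quad\widehat{\mathbb E}[X\nabla X]=0,\quad\widehat{\mathbb E}\nabla^2X=\widehat{\mathbb E}[\nabla X\nabla X^\top]=I(x).\tag{3}$$

Thus $(S,D)$ is a centered random walk with bounded steps. The variance of $S_1$ is bounded below uniformly in $x$, by (A2) and compactness. The Berry–Esseen theorem gives

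$$\sup_w\widehat{\mathbb P}(S_n\in[w,w+1])\le Cn^{-1/2}.\tag{4}$$

Set

$$m_n=\tfrac32\log(1+n),\qquad\ell_k=\log(1+\min\{k,N-k\}),$$

$$\bar H_u=H_u-|u|m_N/N,\qquad\bar S_k=S_k-km_N/N.$$

Concavity of the logarithm gives

$$0\le m_k-km_N/N\le\tfrac32\ell_k,\qquad\ell_{k\pm i}\le\ell_k+\log(1+i).\tag{5}$$

For fixed $r$, let $B=\{x'\in\mathcal D:|x'-x|\le r/\sqrt N\}$. Put $\Gamma_y=\max_k|\nabla H_{y_k}(x)|/\sqrt N$. By Taylor's theorem,

$$|H_{y_k}(x')-H_{y_k}(x)|\le r\Gamma_y+Cr^2\qquad(x'\in B,\ k\le N).\tag{6}$$

Besides textbook results, we use the following two theorems.

**Aïdékon (2013, Section 1, Theorem 1.1 and Proposition 1.3).** Consider a non-lattice branching random walk with $V\ge2$ children and bounded steps satisfying (1). Almost surely, $\min_{|u|=k}H_u\to\infty$ and $\sum_{|u|=k}H_ue^{-H_u}\to Z\in(0,\infty)$. Moreover, $\min_{|y|=N}H_y-m_N$ converges in law to a continuous distribution $\mu$. For some $C_*>0$,

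$$\mu((-\infty,-z])\sim C_*ze^{-z}\qquad(z\to\infty).\tag{7}$$

**Prokhorov (1952).** Standardized sums of i.i.d. variables with a density and finite variance converge to the Gaussian law in total variation.

### A.2 Estimates That Are Uniform in the Prompt

In this subsection, constants depend on the model and on the fixed parameters of each lemma, but not on $x$ or $N$.

**Lemma A.1 (Barrier Estimates).** *Fix $\Lambda\ge0$. The following bounds hold for all $a,g\ge0$.*

*(a) For $S$, and likewise for $-S$,*

$$\widehat{\mathbb P}\Big(S_i\ge-a-\Lambda\log(1+i)\ \forall i\le n,\ \max_{i\le n}|D_i|\ge g\sqrt n\Big)\le C(1+a)n^{-1/2}e^{-cg^2}.$$

*(b) Let $0\le k\le l\le N$, and start the walk from $\bar S_k=z$. Consider the event that $\bar S_i\ge-a-\Lambda\ell_i$ on $[k,l]$, that $\bar S_l\in[w,w+1]$, and that $\max_{k\le i\le l}|D_i-D_k|\ge g\sqrt N$. Its probability is at most*

$$C(1+a+\Lambda\ell_k+|z|)(1+a+\Lambda\ell_l+|w|)(1+l-k)^{-3/2}e^{-cg^2}.$$

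*Proof.* (a) Let $\tau$ be the first time the barrier is violated. Both $S_n^+$ and $\mathbf 1\{\tau>n\}$ are increasing in the steps. Harris's inequality and optional stopping give

$$c\sqrt n\,\widehat{\mathbb P}(\tau>n)\le\widehat{\mathbb E}[S_n^+;\tau>n]\le\widehat{\mathbb E}S_{\tau\wedge n}^+=\widehat{\mathbb E}S_{\tau\wedge n}^-\le a+C+\Lambda\widehat{\mathbb E}\log(1+\tau\wedge n).$$

Using $\tau\wedge n\le n$ first gives $\widehat{\mathbb P}(\tau>n)\le C(1+a)(1+\log n)/\sqrt n$. Hence $\widehat{\mathbb E}\log(1+\tau)\le C(1+a)$. Substituting this back proves (a) for $g\le1$.

For $g>1$, divide $[1,n]$ into dyadic blocks $(2^{j-1},2^j]$. If $\max|D_i|\ge g\sqrt n$, then within some block $D$ moves by at least $cg\sqrt n\,(2^j/n)^{1/4}$. By the maximal Hoeffding inequality, this has probability at most $C\exp(-cg^2\sqrt{n/2^j})$. It is independent of survival up to the start of the block, which has probability at most $C(1+a)2^{-j/2}$. Summing over $j$ proves (a).

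(b) The case $l-k<8$ follows from boundedness of the steps. Otherwise, cut $[k,l]$ into four nearly equal parts. By (5), the first part obeys a barrier of type (a) with offset $a+\Lambda\ell_k+|z|$. The last part, read backwards, obeys one with offset $a+\Lambda\ell_l+|w|+1$ and coefficient $\Lambda+3/2$.

In one of the four parts, $D$ moves by at least $g\sqrt N/4$. This costs a factor $Ce^{-cg^2}$, by (a) for an outer part and by Hoeffding's inequality for an inner part. At least one inner part has not yet been used. Condition on the other three parts and apply (4) to it. Multiplying the bounds proves (b). ∎

Call a response *$A$-tame at $x$* if it belongs to

$$\mathcal T_A(x)=\{y:\bar H_{y_k}(x)\ge-A\text{ for all }k\le N,\ \bar H_y(x)\le A\}.$$

**Lemma A.2 (Tame Pairs).** *For all $x,x'$, the expected number of pairs in $\mathcal T_A(x)\times\mathcal T_A(x')$ whose longest common prefix has length $k$ is at most $C_A(1+\min\{k,N-k\})^{-3/2}$. In particular, $\mathbb E|\mathcal T_A(x)|^2\le C_A$.*

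*Proof.* Put $j=N-k$. For $|u|=k$ and $z=\bar H_u(x)$, define

$$f_x(u)=\mathbf 1\{\bar H_{u_i}(x)\ge-A\ \forall i\le k\}\,(1+|z|)\,e^{-z+jm_N/N}(1+j)^{-3/2}.$$

Condition on the maps at all prefixes of length at most $k$. By (2) and Lemma A.1(b), the expected number of tame responses through a given child of $u$ is at most $C_Af_x(u)$. Subtrees of different children are independent. When $k=N$, the indicator that $u$ is tame obeys the same bound.

The expected number of pairs is therefore at most $C_A\mathbb E\sum_uf_x(u)f_{x'}(u)$. By Cauchy–Schwarz, it suffices to bound this for $x=x'$. Apply (2) and Lemma A.1(b) on $[0,k]$, and sum over unit intervals of $z\ge-A$. This gives

$$\mathbb E\sum_uf_x(u)^2\le C_A\frac{e^{m_N}e^{jm_N/N}}{(1+k)^{3/2}(1+j)^3}\le C_A\Big(\frac{1+N}{(1+k)(1+j)}\Big)^{3/2},$$

where the last step uses $jm_N/N\le m_j$. ∎

**Lemma A.3 (One Response Is Good on a Whole Ball).** *Fix $r$, and let $W_n=\min_{|u|=n}\sup_BH_u$. For $n\le N$ and $t\ge0$,*

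$$\mathbb P(W_n>m_n+t)\le C\exp(-ce^{ct}).$$

*Proof.* We first show that $\mathbb P(W_n\le m_n+C)\ge c$. The ball shrinks as $N$ grows, so we may assume $n=N$. We may also assume that $N$ is large.

By Berry–Esseen, $\widehat{\mathbb P}(\bar S_N\in[0,A])\ge cN^{-1/2}$ for a large constant $A$. Any sequence with nonnegative sum has a cyclic shift whose partial sums are all nonnegative. Hence

$$\widehat{\mathbb P}(\bar S_k\ge0\ \forall k,\ \bar S_N\le A)\ge cN^{-3/2}.$$

By Lemma A.1(b), a bound of this form survives the further requirement $\Gamma\le g$, for a large constant $g$. By (2), the number of responses with these properties has mean at least $c$. By Lemma A.2, its second moment is bounded. So such a response exists with probability at least $c$, and (6) proves the claim.

Now let $t$ be large and put $j=\lfloor t/C'\rfloor$, with $C'$ a large constant. If $j>n$, then $W_n\le t$ deterministically. Otherwise, every prefix of length $j$ has energy at most $t/2$ throughout $B$. Applying the claim to their independent subtrees bounds the probability by $(1-c)^{V^j}$. ∎

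Fix $r$ and $t\ge0$. Call $y$ a *contender* if $H_y(x')\le\min_{y'}H_{y'}(x')+t$ for some $x'\in B$.

**Lemma A.4 (Contenders Are Tame).**

$$\lim_{A\to\infty}\ \sup_{x,N}\ \mathbb E\,\#\{\text{contenders }y:\ y\notin\mathcal T_A(x)\text{ or }\Gamma_y>A\}=0.$$

*Consequently, the number of contenders is uniformly integrable over $x$ and $N$.*

*Proof.* **Step 1: Contending forces a barrier.** Work under $\widehat{\mathbb P}$, with marked response $y$. For each $k<N$, choose by a fixed rule a child of $y_k$ other than $y_{k+1}$. Let $W^{(k)}$ be the copy of $W_{N-k-1}$ in its subtree, and put

$$\zeta=\max_{k<N}\big(W^{(k)}-m_{N-k}-\ell_k\big)^+.$$

This variable is independent of the marked path. Lemma A.3 and a union bound give $\widehat{\mathbb P}(\zeta\ge s)\le Ce^{-3s}$.

If $y$ contends at $x'$, then $H_y(x')\le H_{y_k}(x')+C+W^{(k)}+t$ for every $k<N$. By (5) and (6),

$$\bar S_k\ge\bar S_N-\zeta-C(1+\Gamma_y)-\tfrac52\ell_k\qquad(0\le k\le N).\tag{8}$$

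**Step 2: A summable bound.** Sort contenders by the integer parts $(w,g,s)$ of $(\bar S_N,\Gamma_y,\zeta)$. The case $k=0$ of (8) requires $w\le s+C(1+g)$. By (2), (8) and Lemma A.1(b), the expected number of contenders of type $(w,g,s)$ is at most

$$Ce^w(1+|w|+g+s)^2e^{-cg^2}e^{-3s}\,\mathbf 1\{w\le s+C(1+g)\}.$$

This is summable over all types and does not depend on $x$ or $N$. It therefore suffices to prove the lemma for one fixed type.

**Step 3: A fixed type.** For large $A$, we have $\Gamma_y\le A$ and $|\bar S_N|\le A$. The only possible failure is that $\bar S_k<-A$ for some $k$. Since the steps are bounded, this forces $\min\{k,N-k\}\ge cA-C$.

By (8), such a value $\bar S_k$ lies in one of $O(1+\ell_k)$ unit intervals. Apply Lemma A.1(b) on $[0,k]$ and on $[k,N]$. The expected number of failures is at most

$$CN^{3/2}\sum_{\min\{k,N-k\}\ge cA-C}\frac{(1+\ell_k)^3}{(1+k)^{3/2}(1+N-k)^{3/2}}.$$

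This tends to zero as $A\to\infty$, uniformly in $x$ and $N$. Uniform integrability follows because $\mathbb E|\mathcal T_A(x)|^2\le C_A$. ∎

### A.3 Proof of Theorem 4.1

From now on $x$ is fixed. By (A2), the energies of the responses at $x$ are almost surely distinct. Let $y^*$ be the minimizer, and put

$$G_y=(NI(x))^{-1/2}\nabla H_y(x).$$

For a fixed but arbitrary $h$, call $y$ *low* if $\bar H_y(x)\le h$.

Lemma A.4 shows that $\bar H_{y^*}(x)$ is tight. So, with probability close to one, all low responses are contenders for a large $t$. Applying the lemma again gives

$$\lim_{A\to\infty}\inf_N\mathbb P\big(\text{every low }y\text{ has }y\in\mathcal T_A(x)\text{ and }\Gamma_y\le A\big)=1.\tag{9}$$

In particular, the number of low responses is tight.

**Lemma A.5 (Low Responses).** *Let $k_N\to\infty$, $\delta_N\to0$, $\eta>0$ and $x'\ne x$. The following hold with high probability.*

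*(a) Two low responses that share their first $k_N$ tokens share all but their last $\lceil N^{1/4}\rceil$ tokens.*

*(b) No response low at $x$ shares its first $k_N$ tokens with a response low at $x'$.*

*(c) The energies at $x$ of distinct low responses differ by more than $\delta_N$.*

*(d) Put $K(z)=\mathrm{KL}(Q_x\|Q_z)$. For every low $y$ and every $z\in\mathcal D$,*

$$|H_y(z)-H_y(x)-\nabla H_y(x)\cdot(z-x)-NK(z)|\le\eta N|z-x|^2.$$

*Proof.* Part (a) follows from (9) and Lemma A.2, summed over the excluded prefix lengths.

For (b), the same argument leaves only pairs with a common prefix $u$ of length $n=N-\lceil N^{1/4}\rceil$. Such a prefix has $H_u(x)\le CN^{1/4}$ and $H_u(x')\le CN^{1/4}$. The expected number of these prefixes is at most $e^{CN^{1/4}}\rho^n$, where

$$\rho=\mathbb E\sum_ve^{-(X_v(x)+X_v(x'))/2}.$$

By Cauchy–Schwarz and (A3), $\rho<1$.

For (c), the parent of a low response has energy at most $m_{N-1}+h+C$. By (9) at length $N-1$, the number of such prefixes is tight. Condition on all steps before the last. For any two given children of these prefixes, (A2) shows that the probability of an energy difference at most $\delta$ tends to zero with $\delta$, uniformly in the conditioning.

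For (d), note that $K(z)=\widehat{\mathbb E}X(z)$, so $K(x)=0$ and $\nabla K(x)=0$. The Hessians of the steps are bounded and Lipschitz. Hoeffding's inequality on a finite net gives

$$\widehat{\mathbb P}\Big(\sup_z\|N^{-1}\nabla^2H_y(z)-\nabla^2K(z)\|>\eta\Big)\le Ce^{-cN}.$$

By (2), the expected number of low responses with this deviation is $O(N^{3/2}e^{-cN})$. Taylor's theorem gives (d). ∎

**Lemma A.6 (The Winner Has an Independent Gaussian Slope).** *The pair $(\bar H_{y^*}(x),G_{y^*})$ converges in law to $\mu\otimes\gamma$.*

*Proof.* Fix $h$ and $\xi\in\mathbb R^d$, and put $\chi(g)=e^{i\xi\cdot g}-e^{-|\xi|^2/2}$. By Aïdékon's theorem, it suffices to prove that $\mathbb E[\chi(G_{y^*});\,y^*\text{ low}]\to0$.

**Step 1: Remove the competitors that branch in the middle.** Let $\mathcal A$ be the set of low $y\in\mathcal T_A(x)$ that beat every other response whose longest common prefix with $y$ has length outside $[b,N-b)$. If $y^*$ is low and $A$-tame, then $y^*\in\mathcal A$. Any other member of $\mathcal A$ branches from $y^*$ inside $[b,N-b)$. For each $A'\ge A$, Lemma A.2 therefore gives

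$$\mathbb P(\mathcal A\setminus\{y^*\}\ne\emptyset)\le\mathbb P(y^*\notin\mathcal T_{A'}(x))+C_{A'}b^{-1/2}.$$

By Lemma A.4, Lemma A.2 and Cauchy–Schwarz, $\sup_N\mathbb E|\mathcal A\setminus\{y^*\}|\to0$ as $b\to\infty$. Taking $A$ large and then $b$ large, it remains to prove for fixed $A,b$ that

$$\mathbb E\sum_{y\in\mathcal A}\chi(G_y)=e^{m_N}\widehat{\mathbb E}\big[e^{\bar S_N}\mathbf 1_{\mathcal A}\,\chi(G)\big]\longrightarrow0.\tag{10}$$

**Step 2: Keep only the middle of the gradient.** Split the marked path into two end blocks of length $\lfloor\varepsilon N\rfloor$ and a middle block of length $n$. Let $G^{\rm mid}$ be the contribution of the middle block to $G$, and put

$$\chi^{\rm mid}=e^{i\xi\cdot G^{\rm mid}}-e^{-|\xi|^2n/(2N)}.$$

If both end blocks have gradient sum at most $\varepsilon^{1/4}\sqrt N$ in norm, then $|\chi-\chi^{\rm mid}|\le C\varepsilon^{1/4}$. Otherwise, apply Lemma A.1(a) to the end blocks and (4) to the middle. The probability that this case occurs and the path is tame is at most $C\varepsilon^{-1}e^{-c/\sqrt\varepsilon}N^{-3/2}$. Replacing $\chi$ by $\chi^{\rm mid}$ thus changes (10) by at most

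$$C\varepsilon^{1/4}+C\varepsilon^{-1}e^{-c/\sqrt\varepsilon}.$$

**Step 3: Integrate out the ends.** Take $N$ with $\lfloor\varepsilon N\rfloor\ge b$. Condition on the first block and its side subtrees. That block obeys its barrier with probability $O_\varepsilon(N^{-1/2})$.

The middle block affects $e^{\bar S_N}\mathbf 1_{\mathcal A}$ only through its own barrier condition and its energy sum. Integrate out the last block and its side subtrees. This leaves the middle barrier indicator, multiplied by a function of the middle sum. That function is bounded by $C_\varepsilon/N$, by Lemma A.1(a) applied backwards to the second half of the last block and (4) applied to its first half.

Since $e^{m_N}=O(N^{3/2})$, it is enough to show that

$$\sup_{|\varphi|\le1,\ a\in\mathbb R}\Big|\widehat{\mathbb E}\Big[\varphi(\bar S_n)\,\mathbf 1\{\min_{i\le n}\bar S_i\ge-a\}\,\chi^{\rm mid}\Big]\Big|\longrightarrow0,\tag{11}$$

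where the middle block is now indexed from zero and $\varphi$ is measurable.

**Step 4: Proof of (11).** Let $n'=n-\lfloor\delta N\rfloor$. Replace $n$ by $n'$ in the minimum and in $\chi^{\rm mid}$. The indicator changes only if the minimum is attained after time $n'$. By Donsker's theorem, the limit superior of the total error tends to zero with $\delta$, uniformly in $\varphi$ and $a$.

The last $\lfloor\delta N\rfloor$ steps now enter only through $\varphi$. By Prokhorov's theorem, their sum may be replaced by a Gaussian variable, with error $o(1)$. Integrating over it replaces $\varphi(\bar S_n)$ by $\Psi(\bar S_{n'}/\sqrt N)$, where $|\Psi|\le1$ and $\Psi$ is $C/\sqrt\delta$-Lipschitz.

By Donsker's theorem and (3), the vector $N^{-1/2}(\bar S_{n'},\min_{i\le n'}\bar S_i,D_{n'})$ converges in law. In the limit, the third coordinate is Gaussian with covariance $(1-2\varepsilon-\delta)I(x)$ and is independent of the first two. The second coordinate has no atoms. The expectation therefore tends to zero, uniformly over thresholds and over the bounded equicontinuous family of functions $\Psi$.

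Letting $\delta\to0$ proves (11). Letting $\varepsilon\to0$ then proves (10). ∎

Group the responses into *classes* by their first $k$ tokens. The *leader* $y^u$ of class $u$ is its minimizer at $x$. Define the point process

$$\Xi_{N,k}(x)=\sum_{|u|=k}\delta_{(\bar H_{y^u}(x),\,G_{y^u})}.$$

**Lemma A.7 (Poisson Limit).** *Let $x'\ne x$. For some $k_N\to\infty$ with $k_N<N$, the pair $(\Xi_{N,k_N}(x),\Xi_{N,k_N}(x'))$ converges in law for the vague topology. The limit is obtained from two independent copies of $\Pi$ by shifting each in the $h$ coordinate by a random amount.*

*Proof.* Let $f,f'\ge0$ be continuous with compact support. Given the first $k$ steps of the tree, the classes are independent. The conditional joint Laplace functional is therefore

$$\prod_{|u|=k}(1-\alpha_u-\alpha'_u+\beta_u).$$

Here $\alpha_u$, $\alpha_u'$ and $\beta_u$ are the conditional means of $1-e^{-f}$, $1-e^{-f'}$ and their product, evaluated at the points of class $u$.

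For a suitable $h$, $\beta_u$ is at most the conditional probability $\pi_u$ that class $u$ contains both a response low at $x$ and a response low at $x'$. Lemma A.5(b) holds for every sequence $k_N\to\infty$. So $1-\prod_u(1-\pi_u)\to0$ in probability as $N\to\infty$ and then $k\to\infty$. Hence $\sum_u\beta_u\to0$ in the same sense.

For fixed $k$, Lemma A.6 gives

$$\alpha_u\longrightarrow\iint\big(1-e^{-f(H_u(x)+w,\,g)}\big)\,\mu(dw)\,\gamma(dg).$$

As $k\to\infty$, (7) and the almost sure limits stated before it give, for every $h$,

$$\sum_{|u|=k}\mu((-\infty,h-H_u(x)])\longrightarrow C_*(x)Z(x)e^h,$$

and the largest summand tends to zero. The same holds at $x'$.

Put $J(f)=\iint(1-e^{-f})\,e^h\,dh\,\gamma(dg)$. The iterated limit of the Laplace functional is

$$\mathbb E\exp\big(-C_*(x)Z(x)J(f)-C_*(x')Z(x')J(f')\big).$$

This is the functional of two independent copies of $\Pi$, shifted by $-\log(C_*(x)Z(x))$ and $-\log(C_*(x')Z(x'))$, with the shifts independent of both copies. A diagonal argument over a countable convergence-determining family of test functions gives $k_N$. ∎

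*Proof of Theorem 4.1.* Use Skorokhod's representation to make the convergence in Lemma A.7 almost sure. A shift in $h$ changes neither the cells nor $\Delta$. Fix $r$ and $\varepsilon>0$.

**Step 1: Reduction to finitely many leaders.** Responses that differ only in their last token have energies within a constant of each other. Hence, at each $x_s$ with $|s|\le r$, the two best responses overall and the two best in the winner's class are contenders, for suitable fixed parameters.

By Lemma A.4 and (9), there is a compact box that, with probability at least $1-\varepsilon$, contains the points $(\bar H_y(x),G_y)$ of all contenders and of their leaders. Enlarge it so that, with probability at least $1-\varepsilon$, it also contains the two lowest limiting paraboloids at every $|s|\le r$. This is possible because the expected number of paraboloids of $\Pi$ that fall below a level $t$ on this ball is at most $\int e^{t+r|g|}\gamma(dg)<\infty$. Choose the threshold $h$ defining low responses above this box.

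Since $\nabla^2K(x)=I(x)$, Lemma A.5(d) gives

$$\bar H_y(x_s)=\bar H_y(x)+G_y\cdot s+\tfrac12|s|^2+o(1)\tag{12}$$

in probability, uniformly over low $y$ and $|s|\le r$.

By Lemma A.5(a), the energy difference between two low members of one class varies by $O(N^{-1/4})$ on the ball. By Lemma A.5(c), it exceeds $N^{-1/8}$ at $x$. So a contender that is not a leader is strictly beaten by its leader throughout the ball.

Thus, outside an event of probability $2\varepsilon+o(1)$, the decision regions in the ball are determined by finitely many functions that converge uniformly to the limiting paraboloids in the box.

**Step 2: The boundary.** Almost surely, at most $d+1$ paraboloids meet at one point of $\mathbb R^{d+1}$, and their slopes are affinely independent. So if a paraboloid is lowest at $s$, it is strictly lowest on an open set whose closure contains $s$.

By Step 1, a compact set that misses $\mathcal W$ eventually misses the rescaled boundary. An open ball that meets $\mathcal W$ eventually contains points with different unique winners, and by connectedness it then contains a tie. Letting $\varepsilon\to0$ and $r\to\infty$ gives Fell convergence in probability. Independence at two points follows from Lemma A.7. This proves (i).

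**Step 3: The potential.** The quantity $\theta(x_s)\sqrt{\Phi_N(x_s)}$ is the gap between the two least energies. The runner-up is either another leader or a member of the winner's class.

Among the leaders in the box, the gap is $\Delta(s)+o(1)$ by (12). Within the class corresponding to a cell $\mathcal C$, the gap is $\kappa_N(\mathcal C)+o(1)$, where $\kappa_N(\mathcal C)$ is its value at $x$. These values are bounded. Their reciprocals are tight, because Lemma A.5(c) holds for every $\delta_N\to0$.

The winner's class can differ from the class of $\mathcal C_s$ only where $\Delta(s)=o(1)$, and there both expressions in (ii) are $o(1)$. This proves (ii). ∎

### A.4 Proof of Theorem 4.2

**Step 1: A region has no distant parts.** Fix an interior $x$. By (A3) and compactness, $K(z)\ge c|z-x|^2$ on $\mathcal D$. Write $\rho=\sqrt N|z-x|$. By (9) and Lemma A.5(d), for large $A$ and $N$ we have, with probability at least $1-\varepsilon$,

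$$\bar H_{y^*}(z)\ge-A-A\rho+c'\rho^2\qquad(z\in\mathcal D).$$

The right side exceeds $\rho$ whenever $\rho\ge r$, if the integer $r$ is large enough.

Cover each shell $\{j\le\rho<j+1\}$ by $O(j^d)$ balls of radius $N^{-1/2}$ centered in $\mathcal D$. By Lemma A.3, $\min_y\bar H_y(z)\le\rho$ at every $z$ with $\rho\ge r$, except with probability at most $\sum_{j\ge r}Cj^d\exp(-ce^{cj})$. Hence

$$\lim_{r\to\infty}\limsup_{N\to\infty}\mathbb P\big(\mathcal R_{y^*}\not\subset\{\rho\le r\}\big)=0.$$

Combining this with Step 1 of the preceding proof, and using that the walls have measure zero, we obtain

$$U_N(x):=\frac1{N^{d/2}|\mathcal R_{y^*(x)}|}\ \Longrightarrow\ \frac{\sqrt{\det I(x)}}{|\mathcal C_0|}.$$

At two distinct interior points, the convergence is joint and the limits are independent.

**Step 2: A truncated count.** Fix $M$. Bounded convergence, applied to the first two moments, gives

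$$\int_{\mathcal D}\min\{U_N(x),M\}\,dx\longrightarrow\int_{\mathcal D}\mathbb E\min\Big\{\frac{\sqrt{\det I(x)}}{|\mathcal C_0|},M\Big\}\,dx\quad\text{in }L^2.\tag{13}$$

By (A2) and Fubini's theorem, $\mathcal B_N$ almost surely has measure zero. So the left side of (13) equals $\sum_y\min\{N^{-d/2},M|\mathcal R_y|\}$.

Call a nonempty region *small* if its volume is less than $N^{-d/2}/M$. Then

$$0\le\frac{R_N}{N^{d/2}}-\int_{\mathcal D}\min\{U_N,M\}\le\frac{\#\{\text{small regions}\}}{N^{d/2}}.\tag{14}$$

**Step 3: Small regions are negligible.** Let $J_N(x)$ be the number of regions meeting the ball of radius $N^{-1/2}$ about $x$. Let $E_{N,M}(x)$ be the event that one of them is small. Each nonempty region meets this ball for a set of $x\in\mathcal D$ of volume at least $cN^{-d/2}$. The expectation of the right side of (14) is therefore at most

$$C\int_{\mathcal D}\mathbb E[J_N(x);E_{N,M}(x)]\,dx.\tag{15}$$

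By Lemma A.4, the variables $J_N(x)$ are uniformly integrable.

Fix an interior $x$ and use the coupling of Appendix A.3. Outside an event of arbitrarily small probability, each region meeting the ball eventually corresponds to one of finitely many paraboloids, each lowest somewhere in the closed rescaled ball. Each of these paraboloids is strictly lowest on a nonempty open set. Uniform convergence on a slightly larger ball then bounds the rescaled volumes of these regions below by a positive random variable. Hence

$$\lim_{M\to\infty}\limsup_{N\to\infty}\mathbb P(E_{N,M}(x))=0.$$

Uniform integrability and dominated convergence show that (15) tends to zero as $N\to\infty$ and then $M\to\infty$.

The same covering argument gives $\mathbb ER_N\le CN^{d/2}\int\mathbb EJ_N\le C'N^{d/2}$. So the right side of (13) is bounded in $M$, and $c_d<\infty$. Letting $M\to\infty$ in (13) and (14) proves the $L^1$ convergence.

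**Step 4: The constants.** A vertex of the tessellation is a point $s$ at which $d+1$ paraboloids share a height $t$ and none is lower. The probability that none is lower is $\exp(-e^t)$. The change of variables from $(s,t)$ to $(h_0,\dots,h_d)$ has Jacobian $|\det(g_1-g_0,\dots,g_d-g_0)|$.

By the Mecke formula, evaluated at $s=0$ using stationarity, the vertex intensity is

$$\frac{\mathbb E|\det(g_i-g_0)_{i=1}^d|}{(d+1)!}\int_{\mathbb R}e^{(d+1)t-e^t}\,dt=\frac{\mathbb E|\det(g_i-g_0)_{i=1}^d|}{d+1},$$

where the $g_i$ are independent standard Gaussian vectors. The expected absolute determinant is $2/\sqrt\pi$ for $d=1$ and $\sqrt3$ for $d=2$.

On a line, cells and vertices have the same intensity. In the plane, every vertex has degree three, so Euler's formula gives half as many cells as vertices. Therefore $c_1=1/\sqrt\pi$ and $c_2=1/(2\sqrt3)$. ∎

### A.5 Proof of Theorem 4.3

**Part I: Upper bound.**

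**Step 1: Pairs have separated gradients.** Fix a prompt, and let $P_b$ be the perturbed model. For each ordered pair $i=(y,y')$ of distinct responses, define

$$F_i(b)=\log P_b(y)+\tfrac14\log P_b(y').$$

The maximizing pairs are exactly those consisting of a best and a second-best response.

The $t$-th block of $\nabla_b\log P_b(y)$ is $e_v-p$, where $v$ is the $t$-th token of $y$ and $p$ is the next-token distribution at that step. The Hessian is block diagonal with blocks $-(\operatorname{diag}p-pp^\top)$, each of operator norm at most $1/2$. Consequently,

$$-\mathrm{Id}\preceq\nabla^2F_i\preceq0,\qquad-\operatorname{tr}\nabla^2F_i\le\tfrac54N,\qquad\|\nabla F_i\|_1\le\tfrac52N.$$

At the first position where two responses differ, their distributions $p$ coincide. Their gradient blocks there differ by a vector of length $\sqrt2$. If pairs $i$ and $j$ have different first members, it follows that $|\nabla F_i-\nabla F_j|\ge\sqrt2-\frac14\cdot2\sqrt2$. If only their second members differ, the bound is $\sqrt2/4$. In both cases,

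$$|\nabla F_i(b)-\nabla F_j(b)|\ge\tfrac13\qquad(i\ne j).\tag{16}$$

**Step 2: An isolation bound.** Put $\lambda=\sigma/(5N)$ and $\varepsilon=\lambda/40$. Define

$$E_i=\{b:F_i(b)\ge\max_jF_j(b)-\varepsilon\},\qquad T_i(b)=b+\lambda\nabla F_i(b).$$

We claim that the sets $T_i(E_i)$ are disjoint. Suppose that $T_i(b)=T_j(b')$ with $i\ne j$, $b\in E_i$ and $b'\in E_j$. Then $b'-b=\lambda w$, where $w=\nabla F_i(b)-\nabla F_j(b')$. The Hessian bound gives

$$2\varepsilon\ge[F_i(b')-F_j(b')]+[F_j(b)-F_i(b)]\ge\lambda(1-\lambda)|w|^2.$$

By (16) and the Hessian bound, $(1+\lambda)|w|\ge1/3$. Since $\lambda\le1/5$, the right side is at least $5\lambda/81$, which exceeds $2\varepsilon$. This proves the claim.

Each $T_i$ is injective, because $\lambda\nabla F_i$ is a contraction. Its Jacobian determinant is at least $\exp(-2\lambda\cdot\frac54N)\ge e^{-1/2}$. It moves each point by at most $\sigma/2$ in $\ell^1$, so the Laplace density at $T_i(b)$ is at least $e^{-1/2}$ times the density at $b$. Hence

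$$\sum_i\mathbb P(E_i)\le e\sum_i\mathbb P(T_i(E_i))\le e.\tag{17}$$

**Step 3: The grid.** Each $F_i$ is $\frac52LN$-Lipschitz in the prompt. Every prompt lies within sup distance $\sigma/(1000LN^2)$ of a grid center. A pair that is optimal at the prompt is therefore $\varepsilon$-optimal at that center.

Let $a_1\ge a_2$ be the two largest log-likelihoods at the center. Both members of an $\varepsilon$-optimal pair have log-likelihood at least $a_2-4\varepsilon=a_2-\sigma/(50N)$, so both are listed. This proves the first assertion, and also $R_N\le|\mathcal Y|$.

Fix a best response $y$ at the center. For every other listed response $y'$, the pair $(y,y')$ is $\varepsilon$-optimal. By (17), each list has expected size at most $1+e<4$. This proves (i).

**Part II: Lower bound.**

Let $N=2n$. Give the first $n$ tokens logits $(0,0)$. Assign to each $u\in\{0,1\}^n$ an independent uniform point $x_u\in\mathcal D$. After the prefix $u$, give every remaining token the logits $(0,\,2-\|x-x_u\|_\infty)$. Without perturbation, the winner at $x_u$ extends $u$, so there are at least $2^n$ regions.

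With perturbation, put $\beta_t=b_{t,1}-b_{t,0}$, and let $a_u$ be the log-probability of $u$. The best extension of $u$ has log-likelihood $a_u+\phi(2-\|x-x_u\|_\infty)$, where

$$\phi(z)=-\sum_{t>n}\log\big(1+e^{-|z+\beta_t|}\big).$$

On $[1,2]$, a summand with $|\beta_t|<1$ has slope at least $1/(1+e^3)>0.047$. Every summand has slope at least $-1/2$. By Chebyshev's inequality, $\mathbb P(|\beta_t|\ge1)\le4\sigma^2\le0.04$. So with high probability $\phi$ has slope at least $cN$ throughout $[1,2]$.

Let $j=\lceil2d\log_2N\rceil$. With high probability, at least $j$ of the first $n$ values $|\beta_t|$ are at most $Cj/N$. Flipping any subset of these positions in the most likely prefix costs at most $Cj^2/N$. Hence the largest $N^{2d}$ values $a_u$ lie within $Cj^2/N$ of each other.

Consider the $M=\lfloor c'(N/j)^{2d}\rfloor$ most likely prefixes. Such a prefix $u$ has a winning extension at $x_u$ unless a more likely prefix $u'$ satisfies $\|x_{u'}-x_u\|_\infty\le Cj^2/N^2$. The points are independent of $b$, so this has conditional probability at most $M(2Cj^2/N^2)^d$. For small $c'$, that is at most $1/2$.

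Thus $\mathbb ER_N\ge(\frac12-o(1))M$. By averaging, some deterministic choice of distinct points $x_u$ satisfies the same bound. This proves (ii). ∎

### A.6 Proof of Corollary 5.1

Condition (A1) is immediate. Condition (A2) holds because $p(v|\beta)$ has a positive derivative in the $v$-th coordinate of $a$, and the coordinates are almost surely distinct.

For (A3), regard $X_v(\beta)$ as a smooth function of $a\in[-1,1]^V$. Then

$$\nabla_aX_v(\beta)=-\beta\theta(\beta)\big(e_v-\operatorname{softmax}(\beta a)\big).$$

The differences of these gradients determine $\beta\theta(\beta)$. The gradients then determine the function $a\mapsto\operatorname{softmax}(\beta a)$, and hence $\beta$. So $\beta\mapsto Q_\beta$ is injective.

If $I(\beta)=0$, then $\partial_\beta X_v$ vanishes on the cube for every $v$. The displayed formula first gives $(\beta\theta(\beta))'=0$, and then $\partial_\beta\operatorname{softmax}(\beta a)=0$ for all $a$, which is false. So $I(\beta)>0$.

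Theorem 4.2 now applies after an affine change of parameter, under which $\int\sqrt I$ is invariant. ∎
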